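# Sharp Photonic Differential Privacy with Direct Feedback Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohana et al. (2021) proposed to make Direct Feedback Alignment (DFA) differentially private through the noise of optical random projections. They bounded the Rényi divergence of one column of the weight update and summed this bound over the network. We determine the worst-case divergence of a column, at every order, up to a factor $1-1/n$, where $n$ is the layer width. Its covariance term is of order $n/m^2$ in the batch size $m$, instead of $n/m$. We then show that the sum over columns is invalid and that the original algorithm is not private. Finally, we prove two whole-network guarantees for modified updates that use the same optical measurements and no other secret noise. The stronger one does not depend on the widths, covers ReLU and tanh, and has exactly the minimax error among unbiased linear read-outs when the batch is large or the optical noise is weak.

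## 1 Introduction

Private training usually adds artificial noise to clipped gradients [1]. Analog hardware is already noisy, so one may hope to get differential privacy (DP) from the device itself. Ohana et al. [14] developed this idea for Direct Feedback Alignment [13], whose random projections can be run on an Optical Processing Unit (OPU).

Optical noise enters before the product with the activations. The covariance of the update therefore depends on the data, and all its columns share the same noise. The analysis of [14] addresses the first effect and leaves a tight bound open. We give that bound, and we show that the second effect decides whether training is private at all.

### 1.1 Related work

Lee and Kifer [9] made DFA private by adding an independent Gaussian variable to every weight. For noise on the feedback signal, we know of no improvement on Proposition 3 of [14].

Data-dependent covariances also occur in the relative Gaussian mechanism [6] and in Gaussian sketching [2]. The closest computation is that of Lev et al. [10], who obtain the Rényi curve of a sketch with centered, identically distributed rows when one record is zeroed out. Our function $\psi$ is their curve in another parametrization. Here the mean moves as well, each row has its own covariance, and a record is replaced.

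Feng et al. [5] point out that rank-deficient noise threatens the privacy of forward learning. They assume full rank, or complete the covariance with extra noise. We borrow the idea of completing the covariance, but take the required noise from the existing measurements. Hu et al. [7] show that Wishart projections of matrices can fail to be private because their supports differ. Our counterexample has the same cause.

We also use a distance-to-subspace argument from smoothed analysis [15], random coordinate sampling from gradient compression [17], and the directional approach to variance lower bounds of [4, 12].

### 1.2 Motivations and contributions

Consider a layer with $n$ outputs and $d$ inputs. Let $\zeta$ be the squared signal-to-noise ratio of a projection and $\kappa\ge1$ the ratio of upper to lower clipping thresholds (Section 3.1). Proposition 3 of [14] bounds the order-$\alpha$ divergence of one column by

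$$
\varepsilon_{\rm PDFA}=\frac{2\alpha\zeta\kappa^2}{m}+\frac{n\alpha}{2(\alpha-1)}\log\frac{m}{m+1-\kappa^2}, \tag{1}
$$

and charges $d\,\varepsilon_{\rm PDFA}$ per layer and per step. We quote the version in their appendix. The version in their main text is larger, with an extra factor $n$ in the first term.

**A sharp bound for the same mechanism.** Proposition 1 gives the worst-case divergence of a column up to a factor $1-1/n$. When $(2\alpha-1)\kappa^2\le m-1$, it is at most

$$
\frac{2\alpha\zeta\kappa^2}{m-1+\kappa^2}+\frac{n\alpha(\kappa^2-1)^2}{2m^2}, \tag{2}
$$

which improves both terms of (1) for $\kappa>1$. At large orders it is infinite, so (1) fails there.

**Columns do not compose.** Proposition 2 refutes the whole-network claim of [14], even if only the final weights are released. A guarantee for the network must therefore change the update.

**Whole-network privacy from optical noise alone.** Proposition 3 shows that, for large batches, it suffices to replace the constant offset of [14] by a public random one. Proposition 4 recombines the measurements so that an entire layer costs at most $2\alpha\zeta/m$, whatever its widths. In [14], this is the cost of one column in an idealized saturated case.

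**Optimality.** Proposition 5 gives a matching lower bound on the error of the update, including its constants.

## 2 Background

The dataset has $N$ records. Each of $T$ iterations draws a fresh uniform batch of $m\ge2$ distinct records. Throughout, $\alpha>1$ and $\beta=\alpha-1$.

### 2.1 Learning with Direct Feedback Alignment (DFA)

A network with $L$ layers computes $z^\ell=W^\ell h^{\ell-1}$ and $h^\ell=\phi_\ell(z^\ell)$, where $h^0$ is the input and $W^\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$. Record $i$ has an output error $e_i\in\mathbb R^c$, where $c=n_L$ is typically the number of classes.

When the layer is fixed, we write $n=n_\ell$ and $d=n_{\ell-1}$. We denote by $h_i\in\mathbb R^d$ its clipped input, and call the entries of $a_i=\phi_\ell'(z_i^\ell)\in\mathbb R^n$ its *gates*. Given a fixed matrix $B\in\mathbb R^{n\times c}$, DFA moves the weights along $-F$, where

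$$
F=\frac1m\sum_{i=1}^m(b_i\odot a_i)h_i^\top,\qquad b_i=Be_i .
$$

### 2.2 Optical Processing Units

We use the model of [14]. On input $e_i$, the OPU returns $b_i+g_i$ with $g_i\sim\mathcal N(0,\sigma^2I_n)$. The noise is independent across records, layers and steps, and the entries of $B$ need not be known. Stacking the records as rows, a layer receives

$$
Y=EB^\top+G\in\mathbb R^{m\times n},\qquad E\in\mathbb R^{m\times c}.
$$

### 2.3 Differential Privacy (DP)

**Definition 2.1** ([3, 11]). Two datasets, or two batches, are *neighbors* if one is obtained from the other by replacing a record. Let $P,Q$ be the output laws of a mechanism on neighbors. The mechanism is $(\varepsilon,\delta)$-DP if $P(\mathcal O)\le e^\varepsilon Q(\mathcal O)+\delta$ for all such pairs and all events $\mathcal O$. It is $(\alpha,\varepsilon)$-RDP if, for all such pairs,

$$
\mathbb D_\alpha(P\|Q):=\tfrac1\beta\log\mathbb E_Q\big[(dP/dQ)^\alpha\big]\le\varepsilon .
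$$

The divergence is infinite unless $P\ll Q$, and post-processing cannot increase it.

**Theorem 1** (Composition and conversion [11]). *Under adaptive composition, uniform bounds on the conditional order-$\alpha$ divergences add up. If $\mathbb D_\alpha(P\|Q)\le\varepsilon$ and $\delta\in(0,1)$, then $P(\mathcal O)\le e^{\varepsilon+\log(1/\delta)/\beta}Q(\mathcal O)+\delta$ for every event $\mathcal O$.*

**Theorem 2** (Subsampling [16]). *Let $\alpha\ge2$ be an integer, and let a mechanism on batches be $(k,\varepsilon_k)$-RDP for $k=2,\dots,\alpha$. On a secret uniform batch, with $q=m/N$, it is $(\alpha,\varepsilon')$-RDP for*

$$
\varepsilon'=\frac1\beta\log\Big[1+4q^2\tbinom\alpha2(e^{\varepsilon_2}-1)+2\sum_{k=3}^\alpha q^k\tbinom\alpha k e^{(k-1)\varepsilon_k}\Big].
$$

**Theorem 3** (Gaussian divergence; see [14, Proposition 1]). *Let $\Sigma_1,\Sigma_2\succ0$, $\Delta=\mu_1-\mu_2$ and $M=\alpha\Sigma_2-\beta\Sigma_1$. If $M\succ0$, then*

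$$
\mathbb D_\alpha\big(\mathcal N(\mu_1,\Sigma_1)\|\mathcal N(\mu_2,\Sigma_2)\big)=\frac\alpha2\Delta^\top M^{-1}\Delta+\frac1{2\beta}\log\frac{(\det\Sigma_2)^\alpha}{(\det\Sigma_1)^\beta\det M}.
$$

*Otherwise the divergence is infinite.*

We call these the *mean term* and the *covariance term*. In dimension one, with variance ratio $1+z$, the covariance term is

$$
\psi(z)=-\tfrac12\log(1+z)-\tfrac1{2\beta}\log(1-\beta z),\qquad -1<z<1/\beta .
$$

We set $\psi(z)=\infty$ for $z\ge1/\beta$.

## 3 Sharp Photonic Differential Privacy

### 3.1 Clipping parameters

The analysis of [14] uses the following bounds:

- **(H1)** $\|b_i\|_2\le\tau_B$, $\;|a_{ij}|\le\gamma_+$ and $|h_{ik}|\le\tau_+/\sqrt d$;
- **(H2)** $|a_{ij}|\ge\gamma_->0$;
- **(H3)** $|h_{ik}|\ge\nu:=\tau_-/\sqrt d>0$.

For (H3), the constant $\nu$ is added to each activation before clipping. As in [14], the signal is scaled before the noise is added. This amounts to rescaling the OPU input, and $e_i$ denotes the rescaled input, which the trainer knows. We set

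$$
\kappa_\gamma=\frac{\gamma_+}{\gamma_-},\qquad\kappa_h=\frac{\tau_+}{\tau_-},\qquad\kappa=\kappa_\gamma\kappa_h,\qquad\zeta=\frac{\tau_B^2}{\sigma^2},\qquad\Lambda=\tau_B\gamma_+\tau_+ .
$$

Worst cases are taken over all records that satisfy the stated hypotheses. Note that ReLU and tanh do not satisfy (H2) on the whole line.

### 3.2 Three read-outs of the same measurements

**The original update.** The algorithm of [14] uses

$$
\hat F_{\rm orig}=\frac1m\sum_i\big((b_i+g_i)\odot a_i\big)h_i^\top . \tag{3}
$$

**Random offsets.** Drop the constant offset. Draw fresh public vectors $o_i\sim\mathcal N(0,I_d)$ and replace $h_i$ in (3) by

$$
\tilde h_i=h_i+\nu o_i . \tag{4}
$$

The resulting update is unbiased for $F$.

**Whitening.** In DFA the signal $EB^\top$ has rank at most $c$. Hence at least $m-c$ orthogonal combinations of the measurements are pure noise, and they can be found from $E$ alone. Algorithm 1 uses them to make the covariance independent of the data.

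> **Algorithm 1: Whitened photonic DFA**
>
> **Require:** batch size $m>c$, gain $\theta\ge1$, step size $\eta$, thresholds for (H1).
>
> At each iteration, draw a batch and run the forward pass. Then, for each layer:
>
> 1. Measure $Y=EB^\top+G$ with the OPU.
> 2. Set $r=\min(d,m-c)$ and $\lambda=\theta m\gamma_+^2\tau_+^2r/d$. Draw a public uniform set $K$ of $r$ of the $d$ columns.
> 3. Let $\Pi$ be the orthogonal projector onto the column space of $E$. Choose $Z\in\mathbb R^{m\times r}$ with $Z^\top Z=I_r$ and $Z^\top E=0$.
> 4. For $j=1,\dots,n$, let $X_j=(a_{ij}h_{ik})_{i\le m,\,k\in K}$ and $A_j=\Pi X_j+Z(\lambda I_r-X_j^\top\Pi X_j)^{1/2}$.
> 5. Set row $j$ of $\hat F$ to $\frac d{rm}A_j^\top Y_{\cdot j}$ on $K$ and to zero elsewhere. Update $W\leftarrow W-\eta\hat F$.

The matrix $X_j^\top\Pi X_j$ has rank at most $c$. After one QR factorization of $E$, a layer therefore takes $O(cmnr)$ operations.

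### 3.3 Theoretical analysis

We begin with the quantity that (1) is meant to bound.

**Proposition 1** (Sharp parameters of a column). *Let $\varepsilon^*(\alpha)$ be the supremum of $\mathbb D_\alpha$ for one column of (3), over neighboring batches satisfying (H1)–(H3). If $\beta(\kappa^2-1)\ge m$, then $\varepsilon^*(\alpha)=\infty$. Otherwise*

$$
(1-1/n)\,\bar\varepsilon\le\varepsilon^*(\alpha)\le\bar\varepsilon,
$$

*where*

$$
\bar\varepsilon=\max_{\substack{1\le x\le\kappa_h\\ x\le v\le\kappa_\gamma x}}\left\{\frac{\alpha\zeta}2\,\frac{(\kappa+v)^2}{m-1+\alpha v^2-\beta\kappa^2}+n\,\psi\!\left(\frac{\kappa^2-x^2}{m-1+x^2}\right)\right\}. \tag{5}
$$

*If $(2\alpha-1)\kappa^2\le m-1$, then $\bar\varepsilon$ is at most (2).*

The proof, in Appendix A.2, merges the mean terms of all $n$ coordinates into that of a single coordinate. It also keeps the cancellation between the two logarithms in $\psi$.

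**Remark 3.1.** Let $z=(\kappa^2-1)/m<1$. The second term of (1) is at least $n\alpha z/(2\beta)$. The second term of (2) is at most $\beta z$ times as large, and $\beta z\le1/2$ in the stated range. For fixed $\alpha$ and $\kappa>1$, the gain is of order $m$.

Theorem 1 cannot be used to add these bounds over columns, because they are marginal bounds and the columns share the vectors $g_i$. The conclusion itself is false.

**Proposition 2** (The original algorithm is not private). *Let the input have dimension at least two and let (H2) hold. Run (3), with the offset and clipping of [14], from any fixed initial weights. If the final weights are $(\varepsilon,\delta)$-DP for some finite $\varepsilon$, then $\delta\ge1-(1-m/N)^T$, whatever the value of $\sigma>0$.*

*Proof.* Let every input in $D$ be zero, so that each offset and clipped input is $\nu(1,\dots,1)$. Form $D'$ by changing the input of record $i_0$ to $(-2\nu,0,\dots,0)$, which becomes $\nu(-1,1,\dots,1)$. Both vectors satisfy the activation bounds in (H1) and (H3).

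Let $w=(1,-1,0,\dots,0)^\top$ and $J=(W_T^1-W_0^1)w$. Under $D$, every clipped input is orthogonal to $w$, so $J=0$. Under $D'$, the vector $J$ is $2\eta\nu/m$ times the sum of $(b_{i_0}+g_{i_0})\odot a_{i_0}$ over the steps that sample $i_0$.

Suppose there is such a step. Condition on the batches and on all noise drawn before the last such step. The final summand then has a density, so $J\ne0$ almost surely. The event $\{J\ne0\}$ thus has probability $0$ under $D$ and $1-(1-m/N)^T$ under $D'$. ∎

**Remark 3.2.** For a single step, the failure is typical when $m<d$, as in the experiments of [14]. If the $m+1$ activation vectors of two neighboring batches are linearly independent, some $w$ is orthogonal to those of one batch but not to the remaining vector. The two laws are then mutually singular.

Random offsets remove this obstruction for large batches, with no assumption on the distribution of the data.

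**Proposition 3** (Whole-network privacy with random offsets). *Assume (H1) and (H2), and let $\xi>0$. Suppose that every layer satisfies $m-d>4\xi$ and $(2\alpha-1)t_\ell\le1$, where*

$$
t_\ell=\kappa_\gamma^2\,\frac{\big((1+\kappa_h)\sqrt d+\sqrt{2\xi}\big)^2}{m-d-2\sqrt{(m-d)\xi}},\qquad d=n_{\ell-1}.
$$

*Then, for every $\delta\in(0,1)$, the sequence of all weights and offsets produced with (4) is $(\varepsilon,\delta+3LTe^{-\xi})$-DP, with*

$$
\varepsilon=T\alpha\sum_{\ell=1}^L\big(2\zeta t_\ell+n_\ell t_\ell^2\big)+\frac{\log(1/\delta)}{\alpha-1}. \tag{6}
$$

*Conversely, fix any vectors $\tilde h_1,\dots,\tilde h_m$ spanning $\mathbb R^d$. There are neighboring batches with these activation vectors for which one update has*

$$
\mathbb D_\alpha\ge2\alpha\zeta\,\frac dm+n\,\psi\Big((\kappa_\gamma^2-1)\frac dm\Big). \tag{7}
$$

The proof, in Appendix A.3, treats the rows of the update, which are independent, and controls each of them by the leverage of the replaced record.

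**Remark 3.3.** If $\xi\le d/2$ and $m\ge9d$, then $t_\ell\le21\kappa^2d/m$. For fixed thresholds, a layer then costs $O(\alpha\zeta d/m+\alpha nd^2/m^2)$. The first term has the order claimed in [14], and the second has $(d/m)^2$ in place of $d/m$. By (7), when $\kappa_\gamma>1$, no choice of public offsets improves the order of this per-step divergence. In particular, a bounded cost requires $m=\Omega(d\sqrt n)$.

Whitening avoids this limit because it uses a different matrix for each row. The next two propositions are our main result for the network.

**Proposition 4** (Width-free photonic privacy). *Assume only (H1), and let $m>c$, $\theta\ge1$ and $\rho=2\zeta/(\theta m)$. For every $\alpha>1$, each layer update of Algorithm 1 is $(\alpha,\alpha\rho)$-RDP, and the whole training run is*

$$
\Big(\alpha,\ \frac{2\alpha LT\tau_B^2}{\theta m\sigma^2}\Big)\text{-RDP}. \tag{8}
$$

*With secret batches and integer $\alpha\ge2$, the run is also $(\alpha,T\varepsilon')$-RDP, where $\varepsilon'$ is given by Theorem 2 with $\varepsilon_k=kL\rho$. Each update is unbiased for $F$ and satisfies*

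$$
\mathbb E\|\hat F-F\|_F^2\le\mathcal R(r):=\Lambda^2\Big(\frac dr-1+\frac{2nd}{\rho m^2}\Big),\qquad r=\min(d,m-c). \tag{9}
$$

*Proof.* The matrix $Z$ exists because $\dim\ker E^\top\ge m-c\ge r$. The square root exists because $\|X_j\|_F^2\le m\gamma_+^2\tau_+^2r/d\le\lambda$. Since $\Pi E=E$, $Z^\top E=0$ and $\Pi Z=0$,

$$
A_j^\top E=X_j^\top E,\qquad A_j^\top A_j=\lambda I_r .
$$

Let $F_K$ consist of the columns of $F$ indexed by $K$. By the first identity, $A_j^\top Y_{\cdot j}$ has mean equal to row $j$ of $mF_K$. By the second, its covariance is $\lambda\sigma^2I_r$. The columns of $G$ are independent, so given the batch and $K$,

$$
\hat F_K=\frac d{rm}\,(mF_K+\Xi),\qquad\Xi_{jk}\ \text{i.i.d.}\ \mathcal N(0,\lambda\sigma^2).
$$

One record contributes a matrix of Frobenius norm at most $\Lambda\sqrt{r/d}$ to $mF_K$. For every $K$, Theorem 3 therefore bounds the divergence by

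$$
\frac\alpha2\cdot\frac{4\Lambda^2r/d}{\lambda\sigma^2}=\alpha\rho .
$$

The set $K$ and the batch indices are independent of the data, and each layer and step uses fresh noise. Theorems 1 and 2 give the claims on the whole run.

Each column lies in $K$ with probability $r/d$, so $\mathbb E\hat F=F$. Moreover,

$$
\mathbb E\|\hat F-F\|_F^2=\Big(\frac dr-1\Big)\|F\|_F^2+nr\Big(\frac d{rm}\Big)^2\lambda\sigma^2 .
$$

Here $\|F\|_F\le\Lambda$, and the last term equals $2nd\Lambda^2/(\rho m^2)$. ∎

**Remark 3.4.** The factor $d$ gained over $d\,\varepsilon_{\rm PDFA}$ is paid for in noise: the Gaussian part of $\hat F$ has $\theta d$ times the largest noise energy of (3). To compare at equal Gaussian noise energy, take $\theta=1$ and divide $\sigma^2$ by $d$. In terms of the original $\zeta$, a layer then costs $2\alpha\zeta d/m$. This is $d\,\varepsilon_{\rm PDFA}$ without the factor $\kappa^2$ and without the logarithmic term. When $m\ge d+c$, the update has exactly the law of an isotropic Gaussian mechanism, as in [9].

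To state optimality, call $\hat F=\mathcal A_{\omega,S}(Y)$ a *linear read-out* if $\mathcal A_{\omega,S}$ is a linear map that depends on the batch $S=(e_i,a_i,h_i)_{i\le m}$ and on an independent public seed $\omega$, but not on $B$. All three updates of Section 3.2 have this form.

The read-out is *$\rho$-valid* if, for every $B$ and on the batches satisfying (H1), it is unbiased for $F$ and is $(\alpha,\alpha\rho)$-RDP for each $\omega$ and every $\alpha>1$. Its *risk* is the supremum of $\mathbb E\|\hat F-F\|_F^2$ over these $B$ and $S$.

**Proposition 5** (Minimax optimality). *Let $m>c$, $\theta\ge1$ and $\rho=2\zeta/(\theta m)$. Every $\rho$-valid linear read-out has risk at least $\mathcal R(\min(d,m))$. If $\theta>8c$, its risk is at least $\mathcal R(\min(d,m-c))$. Hence Algorithm 1 has exactly the minimax risk whenever $m\ge d+c$ or $\theta>8c$.*

The proof, in Appendix A.4, shows that privacy forces one covariance for all batches. Its trace must be large to hide a record, and its rank is limited by the number of measurements. These two facts give the two parts of (9).

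**Remark 3.5.** For a target $\rho$, the condition $\theta>8c$ reads $\sigma^2<\tau_B^2/(4cm\rho)$, that is, weak optical noise. The gain $\theta$ then reaches the target in software, with no need to tune the device.

## 4 Numerical comparison

The table evaluates the bounds for one step, with $n=d=512$ and $m=256$ as in [14]. We take $\zeta=1$, $\kappa_\gamma=2$, $\kappa_h=1$ and $\theta=1$. No network was trained.

| Order $\alpha$ | 2 | 8 | 32 | 100 |
|---|---|---|---|---|
| One column, bound (1) of [14] | 6.10 | 3.70 | 4.12 | 6.17 |
| One column, sharp bound (5) | 0.097 | 0.395 | 1.73 | $\infty$ |
| One layer, claimed in [14] | 3122 | 1894 | 2107 | 3161 |
| One layer, true worst case of (3) | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| One layer, Algorithm 1 | 0.016 | 0.063 | 0.25 | 0.78 |

By Proposition 1, the finite values of (5) are within $0.2\%$ of the true worst case. The last row should be read together with Remark 3.4.

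## 5 Conclusion and Outlooks

We have determined the privacy of one column of photonic DFA and shown that it does not extend to the original network update. The same measurements do suffice for the whole network once they are recombined, at a cost independent of the widths.

These results assume exactly linear projections and independent Gaussian noise. Extending them to Poisson noise and measuring accuracy on hardware are natural next steps. The exact minimax risk also remains open when both $m<d+c$ and $\theta\le8c$. In that case it lies between $\mathcal R(\min(d,m))$ and $\mathcal R(m-c)$.

## Appendix A. Complete proofs

The replaced record has index $i_0$. Its feedback vectors in the two batches are $b$ and $b'$, with coordinates $b_j$ and $b'_j$.

### A.1 The covariance term and the mean term

**Lemma 1.** *The function $\psi$ is nonnegative, and it is increasing on $[0,1/\beta)$. On that interval,*

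$$
\frac{\alpha z^2}{4(1+z)}\le\psi(z)\le\frac{\alpha z^2}{4(1-\beta z)},\qquad\psi\Big(\frac{-z}{1+z}\Big)\le\psi(z).
$$

*Proof.* We have $\psi(0)=0$ and $\psi'(z)=\frac{\alpha z}{2(1+z)(1-\beta z)}$. This gives the sign, the monotonicity and, by integration, the first two bounds. Next,

$$
\psi\Big(\frac{-z}{1+z}\Big)=\frac{\alpha\log(1+z)-\log(1+\alpha z)}{2\beta}. \tag{10}
$$

This function vanishes at $0$ and has derivative $\frac{\alpha z}{2(1+z)(1+\alpha z)}\le\psi'(z)$. ∎

For $s>0$, put

$$
R_s(u,v)=\frac{(u+v)^2}{s+\alpha v^2-\beta u^2}.
$$

**Lemma 2.** *For $j\le n$, let $u_j,v_j\in\mathbb R^p$ be such that $M_j=sI+\alpha v_jv_j^\top-\beta u_ju_j^\top\succ0$. Let $\Delta_j=b_ju_j-b'_jv_j$, with $\|b\|,\|b'\|\le\tau_B$. There are $y_j\in\mathbb R^p$ with $\sum_j\|y_j\|^2=1$ such that*

$$
\sum_j\Delta_j^\top M_j^{-1}\Delta_j\le\tau_B^2R_s(\bar u,\bar v),\qquad\bar u=\Big(\sum_j\langle y_j,u_j\rangle^2\Big)^{1/2},\quad\bar v=\Big(\sum_j\langle y_j,v_j\rangle^2\Big)^{1/2}.
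$$

*Moreover, if $0\le u,v\le U$ and $(2\alpha-1)U^2\le s$, then $R_s(u,v)\le4U^2/(s+U^2)$.*

*Proof.* If all $\Delta_j$ vanish, any choice works. Otherwise, let $(y_j)_j$ be the unit vector proportional to $(M_j^{-1}\Delta_j)_j$. Then

$$
\sum_j\Delta_j^\top M_j^{-1}\Delta_j=\frac{\big(\sum_j\langle y_j,\Delta_j\rangle\big)^2}{\sum_jy_j^\top M_jy_j}.
$$

The denominator equals $s+\alpha\bar v^2-\beta\bar u^2$. By Cauchy–Schwarz, the numerator is at most $\tau_B^2(\bar u+\bar v)^2$.

For the last claim, $R_s$ increases in $u$. The derivative $\partial_vR_s(U,v)$ has the sign of $s-\beta U^2-\alpha Uv$, which is nonnegative for $v\le U$. The maximum is therefore $R_s(U,U)$. ∎

### A.2 Proof of Proposition 1

**Reduction.** Multiply column $k$ by $m/(\sigma\gamma_-\nu)$. Its coordinates are independent, and the unchanged records contribute variance at least $s=m-1$ to each of them. Adding a common shift or common independent noise is post-processing. The worst case is therefore reached when these records have zero feedback and sit at the lower thresholds.

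Let $u_j$ and $v_j$ be the values of $|a_{i_0j}h_{i_0k}|/(\gamma_-\nu)$ in the two batches, and absorb the signs into $b$ and $b'$. Coordinate $j$ then has laws $\mathcal N(u_jb_j/\sigma,s+u_j^2)$ and $\mathcal N(v_jb_j'/\sigma,s+v_j^2)$.

The smallest possible value of $s+\alpha v_j^2-\beta u_j^2$ is $m-\beta(\kappa^2-1)$, reached at $(u_j,v_j)=(\kappa,1)$. If it is not positive, Theorem 3 gives $\varepsilon^*=\infty$. Otherwise,

$$
\mathbb D_\alpha=\frac\alpha{2\sigma^2}\sum_j\frac{(u_jb_j-v_jb_j')^2}{s+\alpha v_j^2-\beta u_j^2}+\sum_j\psi\Big(\frac{u_j^2-v_j^2}{s+v_j^2}\Big). \tag{11}
$$

**Upper bound.** Let $x_1,x_2\in[1,\kappa_h]$ be the two values of $|h_{i_0k}|/\nu$, and let $x=\min(x_1,x_2)$. All pairs $(u_j,v_j)$ lie in the rectangle $[x_1,\kappa_\gamma x_1]\times[x_2,\kappa_\gamma x_2]$. Each point of this rectangle has its smaller coordinate in $[x,\kappa_\gamma x]$ and its larger coordinate at most $\kappa$.

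Apply Lemma 2 with $p=1$. Since $\bar u^2$ and $\bar v^2$ are averages of the $u_j^2$ and the $v_j^2$, the pair $(\bar u,\bar v)$ lies in the rectangle too. Placing the larger argument of $R_s$ first can only lower its denominator, and $R_s$ increases in its first argument. Thus

$$
R_s(\bar u,\bar v)\le R_s(\kappa,v),\qquad v=\min(\bar u,\bar v)\in[x,\kappa_\gamma x].
$$

By the last inequality of Lemma 1, reordering $(u_j,v_j)$ so that $u_j\ge v_j$ cannot decrease its covariance term. By monotonicity, that term is at most $\psi\big((\kappa^2-x^2)/(s+x^2)\big)$. Hence $\varepsilon^*\le\bar\varepsilon$.

**Lower bound.** Let $(x,v)$ maximize (5). In the first batch, put record $i_0$ at the upper thresholds, so that $u_j=\kappa$ for all $j$. In the second, give it activation $x\nu$, first gate $\gamma_-v/x$, and all other gates $\gamma_-$. Then $v_1=v$ and $v_j=x$ for $j\ge2$.

Take $b=-b'=(\tau_B,0,\dots,0)$. The sum (11) now contains the whole first term of (5) and $n-1$ of its $n$ covariance terms. The remaining term is nonnegative, so $\varepsilon^*\ge(1-1/n)\bar\varepsilon$.

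**Closed form.** Suppose $(2\alpha-1)\kappa^2\le s$. Lemma 2 with $U=\kappa$ gives the first term of (2). The argument of $\psi$ in (5) is at most $z=(\kappa^2-1)/m$, and $\beta z\le1/2$. Lemma 1 gives $\psi(z)\le\alpha z^2/2$, hence the second term. ∎

### A.3 Proof of Proposition 3

**One layer, given the offsets.** Write $t=t_\ell$ and $C=\sum_{i\ne i_0}\tilde h_i\tilde h_i^\top$. Let $\tilde h,\tilde h'$ be the two versions of $\tilde h_{i_0}$, and $a,a'$ the corresponding gate vectors. Suppose that $C\succ0$ and

$$
\kappa_\gamma^2\max\big(\tilde h^\top C^{-1}\tilde h,\ \tilde h'^\top C^{-1}\tilde h'\big)\le t. \tag{12}
$$

Put $C_j=\sum_{i\ne i_0}a_{ij}^2\tilde h_i\tilde h_i^\top\succeq\gamma_-^2C$. From row $j$ of the update, subtract the mean of the unchanged records, then multiply by $(m/\sigma)C_j^{-1/2}$. The rows are independent, and the two laws of row $j$ become

$$
\mathcal N(b_ju_j/\sigma,\ I+u_ju_j^\top)\quad\text{and}\quad\mathcal N(b'_jv_j/\sigma,\ I+v_jv_j^\top).
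$$

Here $u_j=a_jC_j^{-1/2}\tilde h$ and $v_j=a'_jC_j^{-1/2}\tilde h'$ have squared norms at most $t$. Since $\beta t\le1/2$, the matrices $M_j$ of Lemma 2 with $s=1$ are positive definite. That lemma, with $U=\sqrt t$, bounds the total mean term by $2\alpha\zeta t$.

With $x=\|u_j\|^2$ and $y=\|v_j\|^2$,

$$
\det M_j=(1+\alpha y)(1-\beta x)+\alpha\beta\langle u_j,v_j\rangle^2\ge(1+\alpha y)(1-\beta x).
$$

By (10) and Lemma 1, the covariance term of row $j$ is at most

$$
\psi(x)+\psi\Big(\frac{-y}{1+y}\Big)\le2\psi(t)\le\alpha t^2 .
$$

So (12) implies $\mathbb D_\alpha\le\alpha(2\zeta t+nt^2)$.

**Probability of (12).** Let $X\in\mathbb R^{(m-1)\times d}$ have rows $\tilde h_i^\top$ for $i\ne i_0$. Almost surely $C=X^\top X\succ0$. Fix a unit vector $w$ and complete it to an orthogonal matrix $(w,O)$. By the Schur complement formula, $1/(w^\top C^{-1}w)$ is the squared distance from $Xw$ to the column space of $XO$.

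That space has dimension $d-1$ almost surely. The vector $Xw$ is independent of it and is Gaussian with covariance $\nu^2I_{m-1}$. Given $XO$, the squared distance is thus $\nu^2$ times a noncentral chi-squared variable with $m-d$ degrees of freedom, which stochastically dominates the central one.

By [8, Lemma 1], each of the events $\chi_k^2\le k-2\sqrt{k\xi}$ and $\chi_k^2\ge k+2\sqrt{k\xi}+2\xi$ has probability at most $e^{-\xi}$. Apply the first bound to the directions of $\tilde h$ and $\tilde h'$, which are independent of $X$. Apply the second to $\|o_{i_0}\|^2$, which gives

$$
\|\tilde h\|,\|\tilde h'\|\le\nu\big((1+\kappa_h)\sqrt d+\sqrt{2\xi}\big).
$$

Together these imply (12), except with probability at most $3e^{-\xi}$.

**Composition.** Fix neighboring datasets. Let $P,Q$ be the laws of the transcripts, including batch indices and offsets. Call a step *bad* if it samples $i_0$ and (12) fails in some layer. For this fixed pair of datasets, badness is determined by the past transcript and the new indices and offsets. Its conditional probability is at most $3Le^{-\xi}$.

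Stop both processes before the update of the first bad step, and call the stopped laws $\tilde P,\tilde Q$. By the first part and Theorem 1, $\tilde P(\mathcal O)\le e^\varepsilon\tilde Q(\mathcal O)+\delta$ for all events $\mathcal O$, with $\varepsilon$ as in (6). The stopped and original laws agree on the set $\mathcal G$ of transcripts with no bad step. Therefore

$$
P(\mathcal O)\le\tilde P(\mathcal O\cap\mathcal G)+3LTe^{-\xi}\le e^\varepsilon Q(\mathcal O)+\delta+3LTe^{-\xi}.
$$

**Converse.** Let $\Gamma=\sum_{i=1}^m\tilde h_i\tilde h_i^\top$. The leverages $\tilde h_i^\top\Gamma^{-1}\tilde h_i$ sum to $d$, so some record $i_0$ has leverage $p\ge d/m$. Set all gates to $\gamma_-$, except those of $i_0$ in the first batch, which are set to $\gamma_+$. Take $b=-b'=(\tau_B,0,\dots,0)$.

Whiten each row by its covariance in the second batch. The two laws then differ along one direction per row, with variance ratio $1+z$, where $z=(\kappa_\gamma^2-1)p$. In the first row, the means also differ along that direction, by $(1+\kappa_\gamma)\sqrt{\zeta p}$. If $\beta z\ge1$, the divergence is infinite. Otherwise it equals

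$$
\frac{\alpha(1+\kappa_\gamma)^2\zeta p}{2(1-\beta z)}+n\psi(z),
$$

which is at least the right-hand side of (7). ∎

### A.4 Proof of Proposition 5

We treat matrices as vectors with the Frobenius inner product, and we may assume that the risk is finite. Given $\omega$, the output is Gaussian with mean $\mu_\omega(S)=\mathcal A_{\omega,S}(EB^\top)$ and covariance $\sigma^2\mathcal A_{\omega,S}\mathcal A_{\omega,S}^\top$. The covariance does not involve $B$.

**Step 1: the covariance does not depend on the batch.** Take $B=0$, so that (H1) puts no constraint on the errors. Let $\Sigma,\Sigma'$ be the covariances of two neighbors. The divergences are finite in both directions, so $\Sigma$ and $\Sigma'$ have the same range.

On this range, Theorem 3 gives $\alpha\Sigma'-\beta\Sigma\succ0$ for every $\alpha>1$. Dividing by $\alpha$ and letting $\alpha\to\infty$ yields $\Sigma'\succeq\Sigma$, and equality follows by symmetry. Any two batches are joined by a chain of neighbors, so all batches share one covariance $\Sigma_\omega$.

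Write $\|y\|_\omega^2=\langle y,\Sigma_\omega^+y\rangle$, where $\Sigma_\omega^+$ is the pseudoinverse. For every $B$, the means lie in the range of $\Sigma_\omega$. For neighbors satisfying (H1), privacy gives

$$
\|\mu_\omega(S)-\mu_\omega(S')\|_\omega\le\sqrt{2\rho}. \tag{13}
$$

**Step 2: its rank is limited.** Clearly $\operatorname{rank}\Sigma_\omega\le n\min(d,m)$. We show that the rank is also at most $n(m-c)$ when $\theta>8c$.

Suppose that the rank exceeds $n(m-c)$. Take a batch $S$ whose errors cycle through the standard basis of $\mathbb R^c$. The subspace $\{EB^\top:B\in\mathbb R^{n\times c}\}$ has dimension $nc$, so it contains a nonzero element of the row space of $\mathcal A_{\omega,S}$.

Scale the corresponding $B$ so that $\|B\|_F=\tau_B$, which ensures $\|Be_i\|\le\tau_B$. The operator $\mathcal A^\top(\mathcal A\mathcal A^\top)^+\mathcal A$ is the projector onto the row space of $\mathcal A$, so

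$$
\|\mu_\omega(S)\|_\omega^2=\frac{\|EB^\top\|_F^2}{\sigma^2}\ge\lfloor m/c\rfloor\,\zeta\ge\frac{m\zeta}{2c}.
$$

Setting the errors to zero one at a time leads, in $m$ replacements, to a batch with mean zero. By (13), $\|\mu_\omega(S)\|_\omega^2\le2\rho m^2=4m\zeta/\theta$. The two bounds force $\theta\le8c$.

Thus $\operatorname{rank}\Sigma_\omega\le nr_*$, where $r_*=\min(d,m-c)$ if $\theta>8c$, and $r_*=\min(d,m)$ otherwise.

**Step 3: its trace is large.** Now take $B$ with first column $\tau_B(1,\dots,1)^\top/\sqrt n$. For $s\in\{\pm1\}^n$ and $s'\in\{\pm1\}^d$, put $V=ss'^\top/\sqrt{nd}$. This matrix has unit norm. For any operator $C$, the average of $\langle V,CV\rangle$ over all signs is $\operatorname{tr}C/(nd)$.

Let $S_V$ consist of $m$ copies of the record

$$
e=(1,0,\dots,0),\qquad a=\gamma_+s,\qquad h=\tau_+s'/\sqrt d .
$$

Let $S'_V$ be the same batch with one error negated. Then $F(S_V)=\Lambda V$ and $F(S_V)-F(S'_V)=2\Lambda V/m$. By unbiasedness, (13) and Cauchy–Schwarz,

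$$
\frac{2\Lambda}m=\mathbb E_\omega\langle\mu_\omega(S_V)-\mu_\omega(S'_V),V\rangle\le\sqrt{2\rho\,\mathbb E_\omega\langle V,\Sigma_\omega V\rangle}.
$$

Squaring and averaging over $V$ gives $\mathbb E_\omega\operatorname{tr}\Sigma_\omega\ge2nd\Lambda^2/(\rho m^2)$.

**Step 4: the conditional mean fluctuates.** Let $\Pi_\omega$ be the projector onto the range of $\Sigma_\omega$. Its trace is at most $nr_*$, so some $V$ satisfies $\mathbb E_\omega\|\Pi_\omega V\|_F^2\le r_*/d$. For this $V$,

$$
\Lambda=\mathbb E_\omega\langle\mu_\omega(S_V),\Pi_\omega V\rangle\le\sqrt{\frac{r_*}d\,\mathbb E_\omega\|\mu_\omega(S_V)\|_F^2}.
$$

On the batch $S_V$ we conclude that

$$
\mathbb E\|\hat F-F\|_F^2=\mathbb E_\omega\|\mu_\omega(S_V)\|_F^2-\Lambda^2+\mathbb E_\omega\operatorname{tr}\Sigma_\omega\ge\mathcal R(r_*).
$$

If $m\ge d+c$ or $\theta>8c$, then $r_*=\min(d,m-c)$. By Proposition 4, Algorithm 1 is $\rho$-valid and attains this bound. ∎
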